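\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\RU}{{\cal R}_0^U}
\newcommand{\RW}{{\cal R}_0^W}
\newcommand{\Ks}{K^{\sharp}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}

\begin{document}

\title{The critical gain for feedback introduction of {\em Wolbachia}\\ in a fluctuating larval habitat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bliman, Aronna, Coelho and da Silva proposed to establish {\em Wolbachia} in a mosquito population by releasing infected larvae at a rate proportional to the number of wild larvae.
Their critical gain $K^*$ does not depend on the capacity of the larval habitat.
We ask which gain is needed when this capacity varies arbitrarily in time between positive bounds, and denote the corresponding threshold by $\Ks$.
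Infection is assumed not to lengthen adult life.

We prove that $K^*<\Ks<+\infty$, and that arbitrarily small periodic fluctuations already allow coexistence at some gains above $K^*$.
When infected and wild adults have the same mortality, $\Ks\leq 2K^*$, and the constant $2$ is the best possible.
For unequal mortalities the same bound holds under an explicit condition, which is met by the parameter values of these authors.
Finally, $\Ks/K^*$ tends to $3/2$ when the two fecundities become large in a fixed ratio, the mortalities being fixed.

\vspace{.15cm}
\noindent
{\bf Keywords} Wolbachia; Robust stabilization; Fluctuating environment; Monotone systems; Lyapunov functions

\vspace{.15cm}
\noindent
{\bf Mathematics Subject Classification (2020)} Primary 92D25; Secondary 34C12, 34C25, 93D09, 93D30
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Population replacement and feedback control}

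Mosquitoes that carry the bacterium {\em Wolbachia} transmit dengue poorly.
Infected mothers pass the bacterium to their offspring, and the eggs of a wild female mated with an infected male do not hatch.
Since infection also has a fitness cost, it spreads only once it is frequent enough.
A release campaign must push the population beyond this threshold.

\cite{BACS} do so by feedback.
In a model with larvae and adults, they release infected larvae at the rate $KL_U$, where $L_U$ is the number of wild larvae.
They show that every equilibrium containing wild mosquitoes disappears when the gain $K$ exceeds
\begin{equation}
\label{eq:Kstar}
K^*=\frac{\gamma_W}{\gamma_U}\left(\sqrt{\RU}-\sqrt{\RW}\right)^2 ,
\end{equation}
and their main theorem asserts convergence to complete infestation for $K>K^*$.
Here $\gamma_U,\gamma_W$ are the adult mortalities and $\RU,\RW$ the basic offspring numbers of the wild and infected populations.

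Other feedback laws have followed.
\cite{B19} uses interval observers to handle measurement errors in the same model, and \cite{PBS} include insecticide resistance.
For releases of sterile males, \cite{AAC} construct Lyapunov functions and \cite{B24} treats uncertain parameters.

\subsection{Fluctuations of the larval habitat}

Breeding sites fill up, dry out and are emptied by inhabitants.
It is classical that variable recruitment can maintain coexistence when generations overlap \citep{CW}.
For {\em Wolbachia}, \cite{HSG} showed in age-structured models with larval competition that the temporal dynamics of the host can strongly affect the spread of infection.
\cite{NNV} determine the best date for a single release in a scalar equation with periodic carrying capacity.
We know of no earlier estimate of the gain that the law $KL_U$ requires in a variable habitat.

\subsection{Description of the problem}

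As \cite{BACS} point out, formula \eqref{eq:Kstar} is scale-free: the coefficient of larval competition does not appear in it.
This coefficient also cancels from the Lyapunov computation for their reduced planar model, and it would still cancel if it depended on time.
One may thus expect that $K^*$ is unaffected by changes in the habitat.
{\em Is this so, and if not, by what factor must the gain be raised to succeed in every habitat?}

Let $\Ks$ be the threshold above which replacement succeeds from every nonzero initial state, for every competition coefficient varying between positive bounds.
Assuming $\RU>\RW>1$ and $\gamma_W\geq\gamma_U$, we obtain the following answers.
\begin{itemize}
\item[$\star$]
One always has $K^*<\Ks<+\infty$.
Arbitrarily small fluctuations suffice for the first inequality (Theorems \ref{th:small} and \ref{th:finite}).
\item[$\star$]
If $\gamma_W=\gamma_U$, then $\Ks\leq 2K^*$, and no smaller constant is valid for all such parameters (Theorem \ref{th:two}).
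\item[$\star$]
If $\gamma_W>\gamma_U$, the bound $2K^*$ holds under an explicit condition (Theorem \ref{th:unequal}).
Some condition is necessary (Theorem \ref{th:unbounded}).
\item[$\star$]
If $\RU\to+\infty$ with $\gamma_U$, $\gamma_W$ and $\RW/\RU$ fixed, then $\Ks/K^*\to 3/2$ (Theorem \ref{th:32}).
\end{itemize}

The constant $3/2$ has a simple origin.
Under the feedback, a cohort of wild larvae acquires released companions in proportion to its age.
A steady mortality produces exponentially distributed ages.
If the same average stock of larvae is regulated by periodic flushing instead, the mean age is only two thirds as large.
Lemma \ref{le:age} shows that no pattern of mortality makes it smaller.

Section \ref{se:model} presents the model.
Section \ref{se:analysis} gives its basic properties and a method for constructing unfavorable habitats, which is applied in Section \ref{se:fail}.
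The convergence results are proved in Section \ref{se:global}; they do not use the convergence theorem of \cite{BACS}.
Section \ref{se:num} evaluates the bounds, and Section \ref{se:concl} concludes.

\paragraph{Notation}
$\Rset_+^n$ is the nonnegative orthant, and inequalities between vectors are componentwise.
We write $\langle f\rangle$ for the mean of $f$ over the period or interval under consideration.
A property holds {\em eventually} if it holds for all large times.
Differential relations are understood almost everywhere.

\section{A model of infestation in a fluctuating habitat}
\label{se:model}

Let $L_U,A_U$ be the numbers of wild larvae and adults, and $L_W,A_W$ those of infected ones.
We consider, for a gain $K>0$,
\begin{subequations}
\label{eq:sys}
\begin{align}
\dot L_U&=\gamma_U\RU\frac{A_U^2}{A_U+A_W}-\bigl(1+k(t)(L_U+L_W)\bigr)L_U,\\
\dot A_U&=L_U-\gamma_UA_U,\\
\dot L_W&=\gamma_W\RW A_W-\bigl(1+k(t)(L_U+L_W)\bigr)L_W+KL_U,\\
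\dot A_W&=L_W-\gamma_WA_W .
\end{align}
\end{subequations}
The fraction is set to $0$ when $A_U=A_W=0$.
The quantity $1/k(t)$ measures the capacity of the larval habitat.
For $k\equiv1$, this is the closed-loop system of \cite{BACS}.

\begin{defi}
An {\em environment} is a measurable function $k$ such that $0<\inf k\leq\sup k<+\infty$.
The gain $K$ is {\em robust} if, for every environment and every initial state in $\Rset_+^4\setminus\{0\}$,
\[
\lim_{t\to+\infty}(L_U,A_U)=(0,0)\qquad\text{and}\qquad\liminf_{t\to+\infty}A_W>0 .
\]
The {\em robust critical gain} $\Ks$ is the supremum of the gains that are not robust.
\end{defi}

\subsection{Normalization and general assumption}

Throughout the paper,
\begin{equation}
\label{eq:hyp}
\RU>\RW>1,\qquad \gamma_W\geq\gamma_U>0 .
\end{equation}
We use the constants
\begin{gather*}
\kappa:=\frac{\gamma_W}{\gamma_U},\qquad d:=\kappa-1,\qquad
\omega:=\sqrt{\kappa\RW/\RU},\qquad a:=\frac{\RU}{\gamma_U},\qquad m_0:=\frac1{\gamma_U},\\
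g:=\frac{K}{\RU},\qquad \theta:=\frac{K^*}{\RU}=(\sqrt\kappa-\omega)^2 .
\end{gather*}
Thus $K/K^*=g/\theta$ and $0<\theta<\kappa$.
Along a trajectory with $L_U,A_U>0$, set
\[
q:=\frac{L_U}{\gamma_UA_U},\quad r:=\frac{L_W}{L_U},\quad s:=\frac{A_W}{A_U},\quad S:=1+s,\quad
m:=\frac{1+k(L_U+L_W)}{\gamma_U}>m_0 .
\]
From now on time is measured in units of $1/\gamma_U$, and a prime denotes the corresponding derivative.
With $\varphi(s):=\omega^2sS$, system \eqref{eq:sys} is equivalent to
\begin{equation}
\label{eq:rs}
r'=ag+\frac{a}{Sq}\bigl(\varphi(s)-r\bigr),\qquad s'=q(r-s)-ds
\end{equation}
together with
\begin{equation}
\label{eq:m}
A_U'=(q-1)A_U,\qquad m=\frac{a}{Sq}-\frac{q'}{q}-q+1 .
\end{equation}
The critical gain enters through the identity
\begin{equation}
\label{eq:G}
G(s):=\varphi(s)-\kappa s+\theta S=(\omega S-\sqrt\kappa)^2\geq0 .
\end{equation}
The function $G$ vanishes at $s_*:=S_*-1$, where $S_*:=\sqrt\kappa/\omega$.
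We put $\beta:=\sqrt{\RU\RW}$, so that $a/S_*=\beta m_0>m_0$.

\section{Analysis of the closed-loop system}
\label{se:analysis}

\subsection{Well-posedness, positivity and boundedness}

\begin{lemm}
\label{le:basic}
In any environment, each initial state in $\Rset_+^4$ gives a unique solution of \eqref{eq:sys}, which is global, nonnegative and bounded.
The gain $K$ is robust provided that, in every environment and along every trajectory with positive components, $A_U/S^C\to0$ for some $C>0$.
\end{lemm}

\begin{proof}
The vector field is locally Lipschitz in the state and does not point out of $\Rset_+^4$.
The totals $L=L_U+L_W$ and $A=A_U+A_W$ satisfy
\[
\dot L\leq\max\{\gamma_U\RU;\gamma_W\RW\}A+(K-L\inf k)L,\qquad \dot A\leq L-\gamma_UA .
\]
Hence the sets $\{L\leq M,\ A\leq M/\gamma_U\}$ are positively invariant for large $M$.

If $(L_U,A_U)(0)\neq0$, all four components are positive for $t>0$.
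The hypothesis then gives $A_U^{1+C}=A^CA_U/S^C\to0$, and $\dot L_U\leq\gamma_U\RU A_U-L_U$ gives $L_U\to0$.
Otherwise $L_U\equiv A_U\equiv0$.
In both cases, for a nonzero initial state, $L_W$ and $A_W$ are positive for $t>0$, and eventually
\[
\dot L_W\geq\gamma_W\RW A_W-(1+\eps+L_W\sup k)L_W
\]
with $1+\eps<\RW$.
From then on, the set $\{L_W\geq\eta,\ A_W\geq\eta/\gamma_W\}$ is positively invariant for every small $\eta>0$.
Thus $\liminf A_W>0$.
\end{proof}

\subsection{Monotonicity and construction of environments}

System \eqref{eq:sys} is not monotone for the competitive order, because of the feedback.
However, once $q$ is regarded as an input, the planar system \eqref{eq:rs} is cooperative on $\Rset_+^2$, and its right-hand side increases with $g$.
By Kamke's theorem \citep{Smith}, ordered initial states give ordered solutions, and a solution that starts below a supersolution stays below it.
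We can therefore choose $q$ first, and recover the environment from \eqref{eq:m}.

\begin{lemm}
\label{le:block}
Let $q$ be $T$-periodic and piecewise $C^1$, with $\inf q>0$, $\langle q\rangle=1$, and only downward jumps.
Assume that a nonnegative solution of \eqref{eq:rs} satisfies
\begin{equation}
\label{eq:block}
r(T)<r(0),\qquad s(T)<s(0),\qquad \inf_{[0,T]}m>m_0,
\end{equation}
where $m$ is defined by \eqref{eq:m} on each smooth piece.
Then \eqref{eq:sys} has a positive periodic solution in some periodic environment, so $K$ is not robust.
There is also an environment in which $L_U$ and $A_U$ are periodic along the trajectory issued from the {\em Wolbachia}-free state $(\RU-1,(\RU-1)/\gamma_U,0,0)$.
\end{lemm}

\begin{proof}
We first remove the jumps.
On an interval of length $1/n$ before each jump, replace $q$ by the affine function that makes it continuous.
Then multiply $q$ by a constant, tending to $1$, to restore the mean.
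As $n\to\infty$, the solutions of \eqref{eq:rs} converge uniformly on $[0,T]$.
On the new pieces $q'\to-\infty$, so $m\to+\infty$.
Hence \eqref{eq:block} persists, and we may assume that $q$ is Lipschitz.

The period map of \eqref{eq:rs} is continuous and order-preserving.
Its iterates from $(r,s)(0)$ therefore decrease to a fixed point.
The corresponding periodic solution is positive since $g>0$.
It lies below the given solution, so it still satisfies $\inf m>m_0$.
Define
\begin{equation}
\label{eq:recover}
A_U=A_U(0)e^{\int_0^t(q-1)},\quad L_U=\gamma_UqA_U,\quad L_W=rL_U,\quad A_W=sA_U,\quad k=\frac{\gamma_Um-1}{L_U+L_W},
\end{equation}
with $A_U(0)>0$.
These functions are periodic, $k$ is an environment, and \eqref{eq:sys} holds.

For the last assertion, shift time so that $q(0)=1$, and solve \eqref{eq:rs} from $(0,0)$.
This solution stays below the periodic one.
Thus \eqref{eq:recover}, with $A_U(0)=(\RU-1)/\gamma_U$, again defines an environment.
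\end{proof}

\section{Periodic solutions and critical gain}
\label{se:fail}

\subsection{Small fluctuations}

\begin{theo}
\label{th:small}
For every $\eta>0$ there exists $K_\eta>K^*$ such that, for each $K\in(K^*,K_\eta)$, system \eqref{eq:sys} has a positive periodic solution in a smooth periodic environment with $|k-1|\leq\eta$.
In particular, $\Ks>K^*$.
\end{theo}

\begin{proof}
For $q\equiv1$ and $g=\theta$, the point $y_*=(\kappa s_*,s_*)$ is an equilibrium of \eqref{eq:rs}.
Let $J$ be the Jacobian matrix there.
Its first column is $(-a/S_*,1)^{\sf T}$ and its trace is negative.
Since $s_*$ is a double zero of $G$, its kernel is spanned by $(\kappa,1)^{\sf T}$.
Thus $v=(1,a/S_*)$ satisfies $vJ=0$, and the other eigenvalue of $J$ is negative.

Take $q=1+\eps\cos\Omega t$.
We look for $g$ and a $2\pi/\Omega$-periodic solution $y=(r,s)$ with $\langle s\rangle=s_*$.
At $\eps=0$ the linearized problem is given by the operator
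\[
(y,g)\longmapsto\bigl(y'-Jy-(ag,0)^{\sf T},\ \langle s\rangle\bigr)
\]
from $C^1_{\rm per}\times\Rset$ to $C^0_{\rm per}\times\Rset$, which is Fredholm of index zero.
For an element of its kernel, multiplying by $v$ and averaging gives $g=0$.
Then $y$ is a constant multiple of $(\kappa,1)^{\sf T}$, and $\langle s\rangle=0$ gives $y=0$.
The implicit function theorem therefore provides a smooth branch
\[
y=y_*+\eps y_1+\eps^2y_2+O(\eps^3),\qquad g=\theta+\eps g_1+\eps^2g_2+O(\eps^3).
\]
Since $(\varphi(s)-r)/S=-\theta$ at $y_*$, the first-order equation is
\[
y_1'=Jy_1+(a\theta,ds_*)^{\sf T}\cos\Omega t+(ag_1,0)^{\sf T}.
\]
Hence $g_1=0$, $\langle y_1\rangle=0$, and $y_1=O(1/\Omega)$ as $\Omega\to\infty$.
At second order, all terms that contain $y_1$ are $O(1/\Omega)$, so
\[
y_2'=Jy_2+(ag_2-a\theta\cos^2\Omega t,0)^{\sf T}+O(1/\Omega).
\]
Multiplying by $v$ and averaging gives $g_2=\theta/2+O(1/\Omega)$.
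Fix $\Omega$ so large that $g_2>0$.
Then $g$ covers a right neighborhood of $\theta$ as $\eps$ ranges over any interval $(0,\eps_0)$ with $\eps_0$ small.

As $\eps\to0$, $m$ tends uniformly to $\beta m_0>m_0$.
In \eqref{eq:recover}, choose $A_U(0)$ so that $k\equiv1$ for $\eps=0$.
Then $k\to1$ uniformly, which proves the theorem.
\end{proof}

\subsection{Periodic flushing}

A larger loss occurs when almost all larvae are removed at regular intervals.

\begin{theo}
\label{th:flush}
Assume $\beta>2+2\gamma_U$.
A gain $K$ is not robust if
\begin{equation}
\label{eq:flush}
\frac{K}{K^*}<\frac32\left(1-\frac{1+\gamma_U}{\beta}\right)
\left(1-\frac{2\gamma_W}{\beta-2-2\gamma_U}\Bigl(1+\frac{d}{\sqrt{\kappa\theta}}\Bigr)\right).
\end{equation}
\end{theo}

\begin{proof}
Put $B:=a/S_*$, $\varphi_*:=\varphi(s_*)=\kappa s_*-\theta S_*$ and, for $T>0$, $c:=ag/(1+BT/2)$.
Since $s_*/S_*=\sqrt{\theta/\kappa}$, condition \eqref{eq:flush} is the inequality
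\begin{equation}
\label{eq:flush2}
\tfrac23cT<\theta S_*-\kappa T(\theta S_*+ds_*)
\end{equation}
at $T=2/(B-2-2m_0)$.
Fix a slightly larger $T$ for which \eqref{eq:flush2} still holds.
Any nonnegative solution of the linear system
\begin{equation}
\label{eq:lin}
\bar r'=ag+\frac Bq(\varphi_*-\bar r),\qquad \bar s'=q\bar r-(q+d)\bar s
\end{equation}
is a supersolution of \eqref{eq:rs} as long as $\bar s\leq s_*$.

\noindent$\bullet$
Consider first $q=2t/T$ on $(0,T)$.
A solution of \eqref{eq:lin} is $\bar r=\varphi_*+ct$, $\bar s=s_*-e$, where
\[
e'=f-(q+d)e,\qquad e(0)=0,\qquad f:=ds_*+q(s_*-\bar r).
\]
As $f\leq ds_*+q\theta S_*$, we have $e\leq T(\theta S_*+ds_*)$.
By \eqref{eq:flush2},
\[
e(T)=\int_0^T\bigl(f-(q+d)e\bigr)\geq T\bigl(\theta S_*-\tfrac23cT\bigr)-\kappa T^2(\theta S_*+ds_*)>0 .
\]
The function $f$ is concave and $f(0)\geq0$, so its sign can only change from $+$ to $-$.
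Consequently $e(t)\exp\int_0^t(q+d)$ first increases and then possibly decreases, and $e\geq0$ on $[0,T]$.
After lowering $\bar s(0)$ slightly, we get $\bar s<s_*$ on $[0,T]$ and $\bar s(T)<\bar s(0)$.

\noindent$\bullet$
Now take $q=\eps+2(1-\eps)t/T$, extended periodically.
Solve \eqref{eq:lin} with this value of $\bar s(0)$ and with $\bar r(0)=\varphi_*+cT+1$.
As $\eps\to0$, explicit integration shows that $\bar r$ stays bounded and tends to $\varphi_*+ct$ on $(0,T]$.
Hence $\bar s$ converges uniformly.
For small $\eps$, the solution of \eqref{eq:rs} with the same initial state thus satisfies $s<s_*$ and the first two inequalities in \eqref{eq:block}.
Finally, as $0<q\leq2$,
\[
q(m-m_0)=\frac aS-q'-q(q-1+m_0)\geq B-\frac2T-2(1+m_0)>0 .
\]
Lemma \ref{le:block} applies.
\end{proof}

\subsection{Almost equal offspring numbers}

When infection shortens adult life, no fixed multiple of $K^*$ is robust over the whole range \eqref{eq:hyp}.
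In the regime below, the shorter life is almost compensated by a higher fecundity.

\begin{theo}
\label{th:unbounded}
Fix $\gamma_W>\gamma_U$ and $\RU>1$.
Then $\Ks/K^*\to+\infty$ as $\RW\uparrow\RU$.
\end{theo}

\begin{proof}
Take first $g=0$ and $\omega^2=\kappa$.
The linearization of \eqref{eq:rs} at the origin has the matrix
\[
\begin{pmatrix}-a/q&\kappa a/q\\ q&-q-d\end{pmatrix}.
\]
Its largest eigenvalue $\lambda(q)$ has a positive eigenvector $v(q)$, smooth in $q$, and solves
\[
q\lambda^2+(a+q^2+dq)\lambda=ad(q-1).
\]
At $q=1$ we have $\lambda=0$ and $\lambda_q=ad/(a+1+d)>0$.
Differentiating again gives $(a+1+d)\lambda_{qq}=-2\lambda_q^2-2(2+d)\lambda_q<0$.
For $q=1+\eps\cos\Omega t$ with $\eps$ small and fixed, it follows that $\langle\lambda(q)\rangle<0$.

For a constant $C$ independent of $\Omega$, the function $v(q(t))\exp\int_0^t(\lambda(q)+C\Omega)$ is a supersolution of the linearized system.
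For small $\Omega$, it decreases strictly over one period.
The solution of \eqref{eq:rs} issued from a small multiple of $v(q(0))$ therefore satisfies the first two inequalities in \eqref{eq:block}.
It satisfies the third because $m$ is close to $a>m_0$.
These strict inequalities persist for a fixed small $g>0$ and all $\omega^2$ close to $\kappa$.
By Lemma \ref{le:block}, $\Ks$ stays away from zero, whereas $K^*\to0$.
\end{proof}

\section{Global stability issues}
\label{se:global}

Our first two Lyapunov functions are maxima of an adult term and a larval term.
This way of combining two estimates is borrowed from small-gain theory \citep{JMW}.
Neither function depends on the environment.

\subsection{Existence of robust gains}

\begin{theo}
\label{th:finite}
Every gain $K\geq(8\RU)^{2\kappa}$ is robust.
In particular, $\Ks<+\infty$.
\end{theo}

\begin{proof}
Let $c:=1/(2\kappa)$, $P:=A_Us^{-c}$ and $Q:=qA_Ur^{-c}$.
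From $1+c-cy\leq y^{-c}$ and $cd<1/2$,
\[
\frac{P'}{P}=q\Bigl(1+c-c\frac rs\Bigr)-1+cd\leq\frac QP-\frac12 .
\]
Using $\varphi\geq0$, $s^c\leq S$ and $1/q=(P/Q)(s/r)^c$, we also get
\[
\frac{Q'}{Q}\leq\frac{(1+c)a}{Sq}-m_0-\frac{cag}{r}
\leq m_0\left(2\RU\frac PQr^{-c}-1-\frac{cK}{r}\right).
\]
Now $cK/r+1-c\geq(K/r)^c\geq8\RU r^{-c}$.
Hence $Q'\leq-cm_0Q$ when $Q\geq P/4$, and $P'\leq-P/4$ when $Q\leq P/4$.
So $\max\{P/4;Q\}$ decays exponentially, and Lemma \ref{le:basic} applies.
\end{proof}

\subsection{Equal adult mortalities: the factor 2}

\begin{theo}
\label{th:two}
If $\gamma_U=\gamma_W$, every gain $K>2K^*$ is robust.
The constant $2$ is optimal: for $\gamma_U=\gamma_W=\gamma$, $\RU=\gamma^2$ and $\RW=2$, one has $\Ks/K^*\to2$ as $\gamma\to+\infty$.
\end{theo}

\subsubsection{Proof of Theorem \ref{th:two} -- A Lyapunov function}

Here $\kappa=1$, $d=0$, $0<\theta<1$ and $g>2\theta$.
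Set $E:=r-s+\theta S$.
By \eqref{eq:G}, $\varphi(s)-r\geq-E$, and $s'=q(E-\theta S)$.
Therefore
\begin{equation}
\label{eq:E}
E'\geq ag-\frac{aE}{Sq}-(1-\theta)q(E-\theta S).
\end{equation}
In particular $E'\geq ag$ whenever $E\leq0$, so $E$ is eventually positive.
From then on, define
\[
P:=\frac{A_U^\theta}{S},\qquad Q:=\frac{\theta qA_U^\theta}{E},\qquad z:=\frac QP=\frac{\theta qS}{E}.
\]
On the one hand,
\[
\frac{P'}{P}=\theta(q-1)-q\Bigl(\frac ES-\theta\Bigr)=\theta\Bigl(2q-1-\frac{q^2}{z}\Bigr)\leq\theta(z-1).
\]
On the other hand, \eqref{eq:m} and \eqref{eq:E} give
\begin{align*}
\frac{Q'}{Q}&=\frac{a}{Sq}-m-(1-\theta)(q-1)-\frac{E'}{E}\\
&\leq\frac{a}{Sq}\Bigl(2-\frac{gz}{\theta}\Bigr)-m+(1-\theta)(1-z).
\end{align*}
Choose $z_0\in(0,1)$ with $gz_0\geq2\theta$ and $1-z_0\leq m_0/2$.
If $z\geq z_0$, then $Q'\leq-m_0Q/2$.
If $z\leq z_0$, then $P'\leq-\theta(1-z_0)P$.
Thus $\max\{z_0P;Q\}$ decays exponentially, at a rate independent of the environment.
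Lemma \ref{le:basic}, with $C=1/\theta$, shows that $K$ is robust.
\qed

\subsubsection{Proof of Theorem \ref{th:two} -- Optimality of the constant}

For the stated parameters, $a=\gamma$, $m_0=1/\gamma$ and $\theta\to1$.
It is enough to show that any fixed $g\in(1,2)$ fails to be robust for large $\gamma$.
The variables $\rho=r/a$ and $\xi=s/a$ satisfy
\[
\rho'=g+\frac1q\Bigl(\frac{2\xi}{\gamma}-\frac{\rho}{\xi+1/\gamma}\Bigr),\qquad \xi'=q(\rho-\xi).
\]
We shall prescribe a positive function $\ell$, solve $A'=\ell-A$ with $A(0)=1$, and take $q=\ell/A$.
As $\gamma\to\infty$, the equations and the expression of $m$ tend to
\begin{equation}
\label{eq:limit}
\rho'=g-\frac{\rho}{\xi q},\qquad \xi'=q(\rho-\xi),\qquad m=\frac1{\xi q}-\frac{\ell'}{\ell}.
\end{equation}
By continuous dependence on a bounded time interval, it suffices to check the hypotheses of Lemma \ref{le:block} for a positive solution of \eqref{eq:limit}, with $m_0$ replaced by $0$.

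Since $1<g<2$, we can choose $p>1$, $0<\eta<\min\{1;p-1\}$ and $v>0$ such that
\begin{equation}
\label{eq:v}
g-\frac1{1+\eta}\leq v<\frac1{p(1+\eta)} .
\end{equation}
Let $n$ be large, $\eps:=n^{-1-\eta}$, $t_1:=3\log n$, and $\rho(0)=\xi(0)=n$.

\noindent$\bullet$ {\em Collapse.}
On $[0,t_1]$ take $\ell=\eps$, so that $A=\eps+(1-\eps)e^{-t}$ and $m>0$.
The pair $(n+gt,n+gt)$ is a supersolution, so $\xi\leq2n$.
On $[0,1]$ we have $q\leq e\eps$, hence $\rho'\leq g-n^\eta\rho/(2e)$ and $\rho(1)\leq1$.
It follows that $\rho(t)\leq2t$ on $[1,t_1]$.
Since $(\xi A)'=\rho\ell-\xi A$ and $A\geq\eps$,
\[
\xi(t_1)\leq\frac{2ne^{1-t_1}+2t_1\eps}{\eps}\leq3t_1 .
\]

\noindent$\bullet$ {\em Recovery.}
For $t\geq t_1$ put $y:=3t_1+v(t-t_1)$ and $\ell:=\eps\,(y/(3t_1))^p$.
Then $\ell'/\ell=pv/y\leq\eta$.
As $q'=q(\ell'/\ell+1-q)$ and $q(t_1)<1$, we get $q\leq1+\eta$.
By \eqref{eq:v}, the pair $(y,y)$ is a supersolution, so $\rho,\xi\leq y$ and
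\[
m\geq\frac1y\Bigl(\frac1{1+\eta}-pv\Bigr)>0 .
\]
Let $T>t_1$ be the first time at which $A$ returns to $1$; it exists because $\ell\to\infty$.
Then $\int_0^T(q-1)=0$ and $\ell(T)=q(T)\leq2$.
Since $1+\eta<p$,
\[
\rho(T),\ \xi(T)\leq y(T)\leq3t_1(2n^{1+\eta})^{1/p}<n
\]
for large $n$.
Finally $q(T)>\eps=q(0)$, so the periodic extension of $q$ jumps downward.
This completes the proof.
\qed

\subsection{Unequal adult mortalities: an explicit criterion}

\begin{theo}
\label{th:unequal}
Assume $\gamma_U\leq1$ and $(\kappa+\theta)(d+\theta)\leq\omega^2$.
Set
\[
\Gamma:=2\omega\sqrt\kappa-(\kappa+\theta)d-2\sqrt{\kappa\bigl(\omega^2-(\kappa+\theta)(d+\theta)\bigr)} .
\]
Then
\[
\Ks\leq\max\Bigl\{2K^*;\ \Gamma\sqrt{\gamma_U\RU}\Bigr\}.
\]
\end{theo}

\begin{proof}
Let $K$ exceed this maximum, that is, $g>2\theta$ and $g\sqrt a>\Gamma$.
Put $\sigma(s):=\theta S+ds$.
By the arithmetic--geometric mean inequality,
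\begin{equation}
\label{eq:Gamma}
(\kappa+\theta)\sigma-\frac GS
=2\omega\sqrt\kappa-(\kappa+\theta)d-\bigl(\omega^2-(\kappa+\theta)(d+\theta)\bigr)S-\frac\kappa S\leq\Gamma .
\end{equation}
Since $m\geq1$, \eqref{eq:m} gives $q'\leq a/S-q^2$, so $\limsup q\leq\sqrt a$.
We work at times large enough that
\begin{equation}
\label{eq:qb}
q(q-1)\leq a,\qquad q\Gamma\leq ag .
\end{equation}

\noindent$\bullet$ {\em A lower bound on $r$.}
Let $h(q):=q-1$ for $q\leq1$ and $h(q):=1-1/q$ for $q\geq1$.
This function is $C^1$ and increasing, and $|h|<1$.
Define
\[
D:=r-\kappa s-\theta Sh(q),\qquad w:=ds(q-1)+\theta Sqh(q),
\]
so that $s'=w+qD$.
Using \eqref{eq:G} and $q'\leq a/S$, we obtain $D'\geq N-\Theta D$, where
\[
N:=ag+\frac{aG}{Sq}-a\theta\Bigl(\frac{1+h}{q}+\frac{dh}{dq}\Bigr)-(\kappa+\theta h)w,\qquad
\Theta:=\frac a{Sq}+(\kappa+\theta h)q .
\]
Notice that $\kappa+\theta h>0$.
If $q\leq1$, the factor of $a\theta$ equals $2$ and $w\leq0$, so $N\geq a(g-2\theta)$.
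If $q\geq1$, this factor equals $2/q$ and $w=(q-1)\sigma$.
Then \eqref{eq:Gamma} and \eqref{eq:qb} give
\begin{align*}
qN&\geq a(g-2\theta)+ag(q-1)+\frac{aG}{S}-(\kappa+\theta)q(q-1)\sigma\\
&\geq a(g-2\theta)+(q-1)(ag-q\Gamma)\geq a(g-2\theta).
\end{align*}
Thus $N$ is bounded below by a positive constant, and eventually $D\geq0$.

\noindent$\bullet$ {\em Convergence.}
Let $V:=\log A_U-\int_0^s\sigma(u)^{-1}\,\mathrm du$.
For every $q$ one has $w\geq(q-1)\sigma$.
Hence, eventually,
\[
V'=q-1-\frac{s'}{\sigma}\leq-\frac{qD}{\sigma}\leq0 .
\]
Suppose that $V$ is bounded below.
As $A_U$ is bounded, so is $s$.
Since $m$ is bounded, \eqref{eq:m} then keeps $q$ away from zero.
So $\Theta$ is bounded and $\liminf D>0$.
This forces $\limsup V'<0$, a contradiction.
Therefore $V\to-\infty$.
As $\sigma\geq\theta S$, we get $A_U/S^{1/\theta}\to0$, and Lemma \ref{le:basic} applies.
\end{proof}

\subsection{High fecundity: the factor 3/2}

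\begin{theo}
\label{th:32}
Fix $\gamma_W\geq\gamma_U>0$ and the ratio $\RW/\RU\in(0,1)$.
Then
\[
\lim_{\RU\to+\infty}\frac{\Ks}{K^*}=\frac32 .
\]
\end{theo}

In this limit $\kappa$, $\omega$ and $\theta$ are fixed, while $a,\beta\to\infty$.
Theorem \ref{th:flush} gives $\liminf\Ks/K^*\geq3/2$.
The reverse inequality rests on the next lemma, in which $x$ is the size of a population with unit birth flow and $z$ is the sum of the ages of its members.

\begin{lemm}
\label{le:age}
Let $\nu\geq0$ be integrable on $[0,H]$, and let
\[
x_\tau=1-\nu x,\qquad z_\tau=x-\nu z,\qquad x(0)=z(0)=0 ,
\]
where the subscript denotes differentiation.
Then $\langle z\rangle\geq\frac23\langle x\rangle^2$ on $[0,H]$.
\end{lemm}

\begin{proof}
Let $\pi(\tau,u):=\exp(-\int_{\tau-u}^\tau\nu)$.
Then $x=\int_0^\tau\pi\,\mathrm du$ and $z=\int_0^\tau u\pi\,\mathrm du$.
Likewise, $y:=\frac12\int_0^\tau u^2\pi\,\mathrm du$ solves $y_\tau=z-\nu y$.
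With $X:=\langle x\rangle$ and $f(u):=u(u-2X)^2/6$, define
\[
w:=\int_0^\tau f_u(u)\pi(\tau,u)\,\mathrm du=y-\tfrac43Xz+\tfrac23X^2x .
\]
We have $f\geq0$ and $f(0)=0$, and $\pi$ is nonincreasing in $u$.
Integration by parts gives $w\geq0$.
Consequently $w_\tau\leq z-\frac43Xx+\frac23X^2$.
Integrating over $[0,H]$ yields $0\leq\langle z\rangle-\frac23X^2$.
\end{proof}

Fix $g>3\theta/2$.
We show that, for large $a$, every gain $K\geq g\RU$ is robust.
Consider a positive trajectory for such a gain.
Keep its functions $q$ and $A_U$, and replace $(r,s)$ by the solution of \eqref{eq:rs} with the same initial state and the fixed value $g$.
By comparison, this can only lower $s$.
It is therefore enough to prove $A_U/S^C\to0$ for the new function $s$.
Moreover, by \eqref{eq:m},
\begin{equation}
\label{eq:mu}
q'=\frac aS-\mu q\qquad\text{for some function }\mu\geq q-1 .
\end{equation}
Only \eqref{eq:rs}, \eqref{eq:mu} and $A_U'=(q-1)A_U$ are used below.
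The required size of $a$ will not depend on the trajectory.

\subsubsection{Proof of Theorem \ref{th:32} -- Choice of a Lyapunov function}

Let $c:=2g/3>\theta$ and $\lambda:=\kappa+2c$.
For $Y\geq0$, put
\[
F_s(Y):=cSY^2+(\varphi(s)-s)Y-ds .
\]
By \eqref{eq:G}, $F_s(1)\geq(c-\theta)S>0$.
The slope of $F_s$ at $Y=1$ is
\[
\sigma_1(s):=2cS+\varphi(s)-s=F_s(1)+cS+ds .
\]
Define $\sigma:=\min\{\sigma_1;\lambda S\}$.
This function is locally Lipschitz, and $ds+cS\leq\sigma\leq\lambda S$.
We claim that
\begin{equation}
\label{eq:F}
F_s(Y)>\sigma(s)(Y-1)\qquad\text{for all }s,Y\geq0 .
\end{equation}
By convexity, $F_s(Y)>\sigma_1(Y-1)$.
This proves the claim if $\sigma=\sigma_1$ or if $Y\geq1$.
In the remaining case, $\sigma_1>\lambda S$ gives $\varphi(s)-s\geq\kappa S$, and
\[
F_s(Y)+\sigma(1-Y)\geq\kappa SY-ds+\lambda S(1-Y)\geq\kappa S-ds>0 .
\]

Set $V:=\log A_U-\int_0^s\sigma(u)^{-1}\,\mathrm du$ and $\Lambda:=\lambda+1$.
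Then
\begin{equation}
\label{eq:Vout}
V'=\frac q\sigma(\sigma+s-r)-\frac{\sigma-ds}{\sigma}\leq-\frac c\lambda\qquad\text{whenever }r\geq\Lambda S .
\end{equation}

\subsubsection{Proof of Theorem \ref{th:32} -- A priori bounds}

We show that, eventually, $(q,r,s)$ lies in a bounded set independent of $a$ whenever $r\leq\Lambda S$.
Let $a$ be large.
By \eqref{eq:mu}, $q'\leq a/S+q-q^2\leq2a$, and eventually $q(q+d)\leq2a$.

\noindent$\bullet$
If $r\leq gq/4$, then $r'\geq3ag/4$ and $(r-gq/4)'\geq ag/4$.
Hence eventually
\begin{equation}
\label{eq:b1}
r\geq gq/4 .
\end{equation}

\noindent$\bullet$
From then on, if $s\leq gq^3/(64a)$, we have
\[
s'\geq\frac{gq^2}{4}-\frac{gq^2}{32}>0,\qquad \Bigl(s-\frac{gq^3}{64a}\Bigr)'\geq\frac{gq^2}{8}.
\]
While this situation lasts, $s$ increases, so $q^3\geq64as/g$ stays away from zero.
Hence eventually $s\geq gq^3/(64a)$.
It follows that $q'\leq64a^2/(gq^3)+q-q^2$, and eventually $q\leq C_1a^{2/5}$, where $C_1$ depends only on $g$.

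\noindent$\bullet$
Let $s_1:=4\Lambda/\omega^2$.
If $r\leq2\Lambda(s-s_1)$, then $s\geq s_1$, $r/S\leq\omega^2s/2$ and $s'\leq2\Lambda qs$.
Therefore
\[
(r-2\Lambda s)'\geq s\Bigl(\frac{a\omega^2}{2q}-4\Lambda^2q\Bigr)\geq\frac{\omega^2s_1a^{3/5}}{4C_1}
\]
for large $a$.
Hence eventually
\begin{equation}
\label{eq:b2}
r\geq2\Lambda(s-s_1).
\end{equation}

When $r\leq\Lambda S$, inequality \eqref{eq:b2} gives $s\leq2s_1+1$.
This bounds $r$, and \eqref{eq:b1} then bounds $q$.

\subsubsection{Proof of Theorem \ref{th:32} -- Averaging}

Let $t_0$ be a large time at which $r\leq\Lambda S$, and mark the values at $t_0$ with the subscript $0$.
Put $p:=qr$, $\tau:=a(t-t_0)\in[0,H]$ and $\nu:=(\mu+1)/a\geq0$, where $H$ will be fixed below.
Equations \eqref{eq:rs} and \eqref{eq:mu} become
\[
q_\tau=\frac1S-\nu q+\frac qa,\qquad
p_\tau=\omega^2s+gq-\nu p+\frac pa,\qquad
s_\tau=\frac{p-(q+d)s}{a}.
\]
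By the a priori bounds and Gronwall's lemma, $q,p,s$ are bounded on $[0,H]$, independently of $a$ and $\nu$.
Thus $s=s_0+O_H(1/a)$, where the constant in $O_H$ depends on $H$ but not on $\nu$ or on the trajectory.
Let $E(\tau):=\exp(-\int_0^\tau\nu)\leq1$, and let $x,z$ be as in Lemma \ref{le:age}.
Variation of constants gives
\begin{align*}
q&=q_0E+\frac{x}{S_0}+O_H(1/a),\\
p&=q_0(r_0+g\tau)E+\frac{\varphi(s_0)x+gz}{S_0}+O_H(1/a).
\end{align*}
Substituting in $V'=q-1-(p-(q+d)s)/\sigma$, with $\sigma_0=\sigma(s_0)$, we obtain
\begin{align*}
V'={}&\frac{q_0E}{\sigma_0}(\sigma_0+s_0-r_0-g\tau)\\
&+\left[\frac x{S_0}-1-\frac1{\sigma_0}\Bigl(\frac{gz+(\varphi(s_0)-s_0)x}{S_0}-ds_0\Bigr)\right]+O_H(1/a).
\end{align*}
The first term is bounded above, and it is negative for $\tau>(\sigma_0+s_0)/g$.
Its integral over $[0,H]$ is thus at most a constant $C_2$ independent of $H$.
By Lemma \ref{le:age}, the mean of the square bracket is at most $Y-1-F_{s_0}(Y)/\sigma_0$, where $Y=\langle x\rangle/S_0$.
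This expression is negative by \eqref{eq:F}.
It is continuous and tends to $-\infty$ as $Y\to\infty$, uniformly for $s_0\in[0,2s_1+1]$.
It is therefore at most $-3c_1$ for some constant $c_1>0$.

Fix $H\geq C_2/c_1$, and then take $a$ so large that the remainder is at most $c_1$.
We get
\begin{equation}
\label{eq:Vin}
V(t_0+H/a)-V(t_0)\leq-c_1H/a .
\end{equation}
Now divide the large times into consecutive intervals, as follows.
If $r\leq\Lambda S$, advance by $H/a$ and use \eqref{eq:Vin}.
Otherwise use \eqref{eq:Vout} until $r\leq\Lambda S$ holds again, if it ever does.
The mean of $V'$ on each interval is at most $-\min\{c_1;c/\lambda\}$, and $V'$ is bounded on the intervals of the first kind.
Hence $V\to-\infty$.
Since $\sigma\geq cS$, this gives $A_U/S^{1/c}\to0$.

By Lemma \ref{le:basic}, $\Ks\leq g\RU$ for large $a$.
Letting $g\downarrow3\theta/2$ completes the proof of Theorem \ref{th:32}.
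\qed

\section{Numerical values}
\label{se:num}

Table \ref{ta:values} evaluates the preceding formulas for two sets of parameters; no simulation is involved.
Set I is that of the preprint version of \cite{BACS}.
Set II is that of the journal version, as quoted by \cite{B19}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
 & Set I & Set II\\
\hline\hline
$(\gamma_U,\gamma_W)$ & $(0.8,\ 1)$ & $(0.79365,\ 0.99207)$\\
$(\RU,\RW)$ & $(5,\ 3)$ & $(45,\ 34.2)$\\
\hline
$K^*$ & $0.3175$ & $0.9248$\\
$\omega^2$ & $0.75$ & $0.95$\\
$(\kappa+\theta)(d+\theta)$ & $0.412$ & $0.344$\\
$\Gamma\sqrt{\gamma_U\RU}$ & $0.615$ & $0.722$\\
Right-hand side of \eqref{eq:flush} & negative & $1.227$\\
\hline
Conclusion & $K^*<\Ks<0.636$ & $1.13<\Ks<1.85$\\
\hline
\end{tabular}
\caption{Bounds given by Theorems \ref{th:small}, \ref{th:flush} and \ref{th:unequal} (intermediate values are rounded)}
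\label{ta:values}
\end{center}
\end{table}

In both cases Theorem \ref{th:unequal} gives $\Ks\leq2K^*$.
For Set I, the gain $K=1$ simulated in the preprint thus succeeds in every environment.
For Set II, the same gain exceeds $K^*$ but is not robust.
By Lemma \ref{le:block}, it can fail in a campaign that starts from the {\em Wolbachia}-free state.

\section{Conclusions and further studies}
\label{se:concl}

The critical gain $K^*$ is insensitive to the size of the larval habitat, but it is sensitive to variations of this size.
Under assumption \eqref{eq:hyp}, a finite gain nevertheless overcomes all such variations, without any knowledge of their amplitude or speed.
Any gain above $2K^*$ does so for equal adult mortalities, and also for the two parameter sets above.
At high fecundity the exact factor tends to $3/2$.

Several questions remain.
We have bounded $\Ks$ for fixed parameters, but we have not computed it.
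The periodic solutions constructed here rule out global convergence; we have not studied whether they attract nearby trajectories.
Finally, the environments that realize the factors $2$ and $3/2$ involve abrupt and deep contractions of the habitat.
It would be useful to know how much smaller the required margin is when the amplitude or the speed of the variations is limited in advance.

\begin{thebibliography}{99}

\bibitem[Agbo Bidi et al.(2023)]{AAC}
K.~Agbo Bidi, L.~Almeida, J.-M.~Coron (2023).
Global stabilization of a sterile insect technique model by feedback laws.
arXiv:2307.00846.

\bibitem[Bliman(2019)]{B19}
P.-A.~Bliman (2019).
Feedback control principles for biological control of dengue vectors.
arXiv:1903.00730.

\bibitem[Bliman(2024)]{B24}
P.-A.~Bliman (2024).
Basic offspring number and robust feedback design for the biological control of vectors by sterile insect release technique.
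arXiv:2410.23729.

\bibitem[Bliman et al.(2018)]{BACS}
P.-A.~Bliman, M.S.~Aronna, F.C.~Coelho, M.A.H.B.~da Silva (2018).
Ensuring successful introduction of {\em Wolbachia} in natural populations of {\em Aedes aegypti} by means of feedback control.
{\em J. Math. Biol.} 76, 1269--1300. Preprint version: arXiv:1503.05216 (2015).

\bibitem[Chesson and Warner(1981)]{CW}
P.L.~Chesson, R.R.~Warner (1981).
Environmental variability promotes coexistence in lottery competitive systems.
{\em Am. Nat.} 117, 923--943.

\bibitem[Hancock et al.(2011)]{HSG}
P.A.~Hancock, S.P.~Sinkins, H.C.J.~Godfray (2011).
Population dynamic models of the spread of {\em Wolbachia}.
{\em Am. Nat.} 177, 323--333.

\bibitem[Jiang et al.(1996)]{JMW}
Z.-P.~Jiang, I.M.Y.~Mareels, Y.~Wang (1996).
A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems.
{\em Automatica} 32, 1211--1215.

\bibitem[Nadin et al.(2026)]{NNV}
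G.~Nadin, D.~Nahmani, N.~Vauchelet (2026).
Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement.
arXiv:2601.08630.

\bibitem[P\'erez Estigarribia et al.(2020)]{PBS}
P.E.~P\'erez Estigarribia, P.-A.~Bliman, C.E.~Schaerer (2020).
Modelling and control of Mendelian and maternal inheritance for biological control of dengue vectors.
arXiv:2011.07766.

\bibitem[Smith(1995)]{Smith}
H.L.~Smith (1995).
{\em Monotone Dynamical Systems}.
Mathematical Surveys and Monographs 41, American Mathematical Society.

\end{thebibliography}

\end{document}
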